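# Optimal error bounds for non-unique decoding over quantum interference channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sen proved two one-shot inner bounds for sending classical information through a quantum interference channel. Both back off from hypothesis testing mutual informations $I_H^\epsilon$ by $2+\log\frac1\epsilon$ bits, and both guarantee average error $O(\epsilon^{1/6})$. We determine, up to constant factors, the best guarantee valid for all channels. For the Chong-Motani-Garg-El Gamal region as Sen states it, with one back-off in each inequality, it is $\Theta(\epsilon^{1/6})$. For the entanglement assisted Han-Kobayashi region it is $\Theta(\epsilon^{1/2})$. These are the square roots of the classical guarantees. Our lower bounds hold for all codes, even when each sender shares entanglement with its own receiver. The square root persists in the iid setting: there are memoryless channels and rates for which Gallager's formula for non-unique decoding gives an error exponent of at least $b$, with $b$ arbitrarily large, while the best exponent lies between $b/2$ and $b/2+6$.

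## 1 Introduction

A receiver in a classical interference network usually examines more codewords than it cares about. It looks for a tuple of codewords that explains its output, and reports only the part meant for it. This is called *non-unique decoding*. It gives the Han-Kobayashi [3] and Chong-Motani-Garg-El Gamal [4] inner bounds, and it is rate optimal for random codes [5]. Its analysis is a union bound, from which one omits the event that only the unwanted message is wrong.

For a single sender, the classical error estimates carry over to channels with quantum outputs. A rate $\log\frac1\epsilon$ bits below $I_H^\epsilon$ is achievable with error $O(\epsilon)$ [7]. Gallager's exponent is achievable too, as shown by Burnashev and Holevo [8] for pure outputs and by Renes [9] and Li and Yang [10] in general. Cheng and Liu [11] and Lee and Lami [12] recently showed that the error in identifying one of many states is at most a constant times the sum of the pairwise errors.

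Sen [1] brought non-unique decoding to the one-shot quantum setting, using his joint typicality lemma [2]; see Wilde [13] for a recent treatment of the underlying tilting technique. He proved a Chong-Motani-Garg-El Gamal inner bound [1, Theorem 3] and an entanglement assisted Han-Kobayashi inner bound [1, Theorem 4]. Each guarantees error $2^{2^{14}}\epsilon^{1/6}$. The sixth root enters his proofs through a perturbation of the states and a gentle measurement step. One might therefore expect a better decoder to recover the classical guarantee.

In this paper we show that no decoder and no codebook can do so. Suppose that a receiver gets
$$\sqrt{1-p}\,|x\rangle+\sqrt p\,|w\rangle,$$
where $x$ is the wanted symbol, $w$ is an interfering symbol, and the two live in orthogonal spaces. Outputs with different $x$ have squared overlap at most $p^2$, and this is what the hypothesis tests see. But a receiver who does not know $w$ holds a mixture. A part of this mixture, of weight about $p$, does not depend on $x$ at all. Thus the tests predict error $p^2$, while the actual error is of order $p$.

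We turn this observation into lower bounds against all codes, and prove matching upper bounds. In the worst case over channels, the optimal error for Sen's Han-Kobayashi region is $\Theta(\epsilon^{1/2})$. For his Chong-Motani-Garg-El Gamal region it is $\Theta(\epsilon^{1/6})$, so the exponent in that theorem cannot be improved. Here $\frac16=\frac12\cdot\frac13$, and only the factor $\frac12$ is quantum. The factor $\frac13$ appears because the region, as stated in [1], lets three information terms share one back-off. If each term has its own back-off, the optimal exponent is again $\frac12$.

Our upper bounds also replace the constant $2^{2^{14}}$ by $60$. They show that two of Sen's nine inequalities can be dropped, which he left open. One of our lower bounds holds at every blocklength. It shows that Gallager's exponent for non-unique decoding can be too large by a factor approaching two.

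The closest earlier results that we know concern composite hypotheses. Mosonyi, Szilágyi and Weiner [14] showed that the exponent for telling one state from a finite set of states can be below the worst pairwise exponent. Watanabe, Hayashi, Matsuura and Cheng [15] showed that an unknown unitary rotation of a channel's output can reduce its reliability. In those works the unknown parameter is adversarial and is the same in every copy. Here it is the codeword of a cooperating sender, who may design the code so as to do the least harm.

### 1.1 Organisation of the paper

Section 2 fixes notation and introduces the states used in our examples. Section 3 proves the decoding lemma behind both upper bounds. Section 4 treats the Han-Kobayashi inner bound and error exponents. Section 5 treats the Chong-Motani-Garg-El Gamal inner bound. Section 6 lists some questions that remain.

## 2 Preliminaries

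Hilbert spaces are finite dimensional and logarithms are to base two. We write $[n]:=\{1,\ldots,n\}$. For tuples $i,j$ of equal length, $S(i,j)$ is the set of coordinates where they differ. The Schatten norms satisfy $\|AB\|_1\le\|A\|_2\|B\|_2$, and pinching does not increase $\|\cdot\|_1$.

**Fact 1 (Powers-Størmer [16]).** *For positive semidefinite $A,B$, we have $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$.*

**Definition 1 ([7], [1]).** Let $0\le\epsilon<1$. Let $\rho^{CAB}=\sum_c p(c)|c\rangle\langle c|\otimes\rho_c^{AB}$, and put $\sigma:=\sum_c p(c)|c\rangle\langle c|\otimes\rho_c^A\otimes\rho_c^B$. Then
$$I_H^\epsilon(A:B|C):=\max\{-\log\operatorname{Tr}[T\sigma]:\ 0\le T\le I,\ \operatorname{Tr}[T\rho]\ge1-\epsilon\}.$$

We call $T$ a *test*. It can be taken to be classical on the classical registers. Clearly $I_H^\epsilon\ge I_H^0$, and product tests show that $I_H^0$ is superadditive on product states.

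An interference channel has senders $A_1,A_2$ and receivers $B_1,B_2$, with output registers $Y_1,Y_2$. In a code with rates $(R_1,R_2)$, sender $A_j$ has a uniformly random message for $B_j$, taking $M_j:=\lceil2^{R_j}\rceil$ values. The messages are independent, and all rates are non-negative. We write $\delta_j$ for the probability that $B_j$ errs. The *error* of the code is the probability that at least one receiver errs. It lies between $\max_j\delta_j$ and $\delta_1+\delta_2$. Restricting to random subsets of the messages shows that message sets can be shrunk without increasing the error.

Following [1], a code has *cis entanglement* if $A_1B_1$ and $A_2B_2$ share two independent states. Unassisted codes are a special case.

Our examples have classical inputs, that is, the channel measures each input in a fixed basis. By purification and Naimark's theorem, we may then assume that $A_j$ and $B_j$ share a pure state $|\Omega\rangle$. On message $m$, the sender applies a projective measurement $\{\Pi^m_x\}_x$ to its share and inputs the outcome $x$. The receiver's share is left in a subnormalised state $\sigma_{x|m}$, and $\sum_x\sigma_{x|m}$ does not depend on $m$. Summing first over $x$ and then over $m$ gives the following.

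**Fact 2.** *Let $\{\Lambda_m\}$ be the POVM of $B_j$. For a state $\omega$ of $Y_j$, put $\gamma_j(x,\omega):=\sum_m\operatorname{Tr}[\Lambda_m(\sigma_{x|m}\otimes\omega)]$. Then $\sum_x\gamma_j(x,\omega)=1$.*

Note that $\gamma_j(x,\omega)/M_j$ is the probability that $A_j$ inputs $x$ and that $B_j$, when handed $\omega$, decodes correctly.

For finite sets $\mathcal X,\mathcal W$ and $0<p<1$, define the *crosstalk states*
$$|\psi(x,w)\rangle:=\sqrt{1-p}\,|x\rangle+\sqrt p\,|w\rangle\in\mathbb C^{\mathcal X}\oplus\mathbb C^{\mathcal W}.$$
Their inner products are
$$\langle\psi(x,w)|\psi(x',w')\rangle=(1-p)\mathbf 1\{x=x'\}+p\,\mathbf 1\{w=w'\}.\tag{1}$$
Hence for any joint distribution of $(x,w,x',w')$,
$$\mathbf E\,|\langle\psi(x,w)|\psi(x',w')\rangle|^2\le\Pr[x=x']+p^2\Pr[w=w'].\tag{2}$$

Now fix $x$ and let $w$ have distribution $\nu$. Put $|\mu\rangle:=\sum_w\nu(w)|w\rangle$ and $|\phi\rangle:=\sqrt{1-p}|x\rangle+\sqrt p|\mu\rangle$. Expanding both sides gives
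$$\sum_w\nu(w)|\psi(x,w)\rangle\langle\psi(x,w)|=|\phi\rangle\langle\phi|+p\Big(\sum_w\nu(w)|w\rangle\langle w|-|\mu\rangle\langle\mu|\Big),\tag{3}$$
where $\langle\mu|\mu\rangle\le\max_w\nu(w)$.

## 3 A non-unique decoding lemma

The next lemma builds a decoder from a separate test for each type of error. Its first step, bounding the error of the pretty good measurement by the off-diagonal part of a Gram matrix, follows Montanaro's proof [17] of the Barnum-Knill bound [18]. Block Gram matrices are also used in [12]. Those works go on to estimate one pair of states at a time. We estimate all pairs of a given type together.

**Lemma 1.** *Let $\rho_i$ be quantum states indexed by a product of $c$ finite sets, with $N$ indices in all. Let $W\subseteq[c]$. For every $i$ and every $S\subseteq[c]$ meeting $W$, let $T_{i,S}$ be a POVM element. Define*
$$\alpha_S:=\frac1N\sum_i\operatorname{Tr}[(I-T_{i,S})\rho_i],\qquad\beta_S:=\frac1N\sum_{i,j:\,S(i,j)=S}\operatorname{Tr}[T_{i,S}\rho_j].$$
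*Then some POVM recovers the coordinates $i_W$ from $\rho_i$, for uniformly random $i$, with error at most*
$$\sum_{S:\,S\cap W\ne\emptyset}\big(2^{|S|}\sqrt{\alpha_S}+\sqrt{\beta_S}\big).$$

**Proof:** Let $\Psi_i:=\sqrt{\rho_i/N}$, and let $\Psi$ be the block row with entries $\Psi_i$. Then $\|\Psi\|_2=1$. Put $G:=\Psi^\dagger\Psi$, and take the polar decomposition $\Psi=V\sqrt G$. Let $E_a$ project onto the blocks with $i_W=a$, and put $D:=\sum_aE_aGE_a$.

Use the POVM elements $VE_aV^\dagger$, completed arbitrarily outside the range of $\Psi$. The probability that $i_W=a$ and the outcome is $a'$ equals $\|E_{a'}\sqrt GE_a\|_2^2$. Since $\sqrt D$ commutes with every $E_a$, Fact 1 bounds the error by
$$\sum_{a\ne a'}\|E_{a'}\sqrt GE_a\|_2^2\le\|\sqrt G-\sqrt D\|_2^2\le\|G-D\|_1.$$

Let $\Gamma_S$ be the map that keeps the blocks with $S(i,j)=S$ and deletes the others. Then $G-D=\sum_{S\cap W\neq\emptyset}\Gamma_S(G)$. If $\mathcal P_t$ is the pinching that deletes the blocks with $i_t\ne j_t$, then
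$$\Gamma_S=\prod_{t\notin S}\mathcal P_t\prod_{t\in S}(\mathrm{id}-\mathcal P_t).$$
So $\Gamma_S$ increases the trace norm by a factor of at most $2^{|S|}$.

Fix $S$ and write $G=G'+G''$, where $G'_{ij}:=\Psi_i(I-T_{i,S})\Psi_j$ and $G''_{ij}:=\Psi_iT_{i,S}\Psi_j$. The matrix $G'$ is the block column with entries $\Psi_i(I-T_{i,S})$, multiplied by $\Psi$. That column has $2$-norm at most $\sqrt{\alpha_S}$. Hence $\|\Gamma_S(G')\|_1\le2^{|S|}\sqrt{\alpha_S}$.

The matrix $\Gamma_S(G'')$ is the block diagonal matrix with entries $\Psi_i$, multiplied by the matrix with blocks $\mathbf 1\{S(i,j)=S\}\,T_{i,S}\Psi_j$. The first factor has $2$-norm $1$ and the second at most $\sqrt{\beta_S}$. Hence $\|\Gamma_S(G'')\|_1\le\sqrt{\beta_S}$. Summing over $S$ proves the lemma. $\Box$

We shall take $c=3$ and $W=\{1,2\}$. There are then six sets $S$, and $\sum_S2^{|S|}=24$. Suppose that the states and tests depend on a random codebook, with $\mathbf E\,\alpha_S\le\epsilon$ and $\mathbf E\,\beta_S\le2^{-b}$ for every $S$. By concavity of the square root, the expected error is at most
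$$24\sqrt\epsilon+6\cdot2^{-b/2}.\tag{4}$$

**Remark:** If all registers are classical, the receiver can run every test and report $i_W$ for any $i$ that passes all of its own tests. The union bound then replaces (4) by $6(\epsilon+2^{-b})$.

## 4 The Han-Kobayashi inner bound

We recall the setting of [1, Theorem 4]. Choose a distribution $p(q)p(u_1|q)p(u_2|q)$ and two states $\theta_j^{X_j'Z_j}$. For each $u_j$, choose a trace preserving encoding $\mathcal E_{j,u_j}$ from $X'_j$ to the channel input of $A_j$. Applying the encodings and then the channel to $\theta_1\otimes\theta_2$ gives a state $\rho^{QU_1U_2Y_1Z_1Y_2Z_2}$.

Split each rate as $R_j=R_j'+R_j''$, a common part and a personal part. For $\{j,k\}=\{1,2\}$, put
$$(V_1,V_2,V_3):=(U_j,Z_j,U_k),\qquad(r_1,r_2,r_3):=(R_j',R_j'',R_k').$$
The twelve inequalities of [1], with a general back-off $b\ge0$, are
$$\sum_{t\in S}r_t\le I_H^\epsilon(V_S:Y_jV_{[3]\setminus S}\,|\,Q)-b,\qquad j=1,2,\quad S\cap\{1,2\}\ne\emptyset.\tag{5}$$
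Sen takes $b=2+\log\frac1\epsilon$.

**Theorem 1 (Han-Kobayashi, upper bound).** *If (5) holds, there is a code with cis entanglement, rates $(R_1,R_2)$ and error at most $48\sqrt\epsilon+12\cdot2^{-b/2}$.*

**Proof:** We use the code of [1], which relies on position based coding [19], and change only the decoder.

**Codebook:** Sample $q$. For each $j$, sample $\lceil2^{R_j'}\rceil$ independent symbols $u_j(m_j')$ from $p(u_j|q)$. Let $A_j$ and $B_j$ share $\lceil2^{R_j''}\rceil$ copies of $\theta_j$, with the $Z_j$ parts held by $B_j$.

**Encoding:** To send $(m_j',m_j'')$, sender $A_j$ applies $\mathcal E_{j,u_j(m_j')}$ to its part of copy number $m_j''$ and inputs the result.

**Decoding:** Receiver $B_j$ uses Lemma 1 with $i:=(m_j',m_j'',m_k')$ and $W:=\{1,2\}$. Here $\rho_i$ is the state of $Y_j$ together with all the copies of $Z_j$. The element $T_{i,S}$ is an optimal test for the term in (5). It is evaluated at $q,u_j(m_j'),u_k(m_k')$, and acts on $Y_j$ and copy number $m_j''$ of $Z_j$.

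**Error probability:** When $i$ is sent, the registers examined by $T_{i,S}$ are on average in the state $\rho^{QV_1V_2V_3Y_j}$. So $\mathbf E\,\alpha_S\le\epsilon$.

Suppose instead that the index sent differs from $i$ exactly on $S$. The examined registers $V_t$ with $t\in S$ are then unused. Given $Q$, they are independent of each other and of the other examined registers. Their state is the correct marginal, because $V_1,V_2,V_3$ are also independent given $Q$ in $\rho$. So the test sees the state $\sigma$ of Definition 1. The number of such indices is $\prod_{t\in S}(\lceil2^{r_t}\rceil-1)\le2^{\sum_{t\in S}r_t}$, and (5) gives $\mathbf E\,\beta_S\le2^{-b}$.

Adding (4) for the two receivers and fixing a good codebook completes the proof. $\Box$

We now show that the square root is necessary, for any number of channel uses.

**Theorem 2 (Han-Kobayashi, lower bound).** *For every integer $b\ge1$ there are an interference channel with classical inputs and pure outputs, a choice of $\rho$, and rates satisfying (5) with $\epsilon=0$, with the following property. For every $n\ge1$, every code with cis entanglement and rates $(nR_1,nR_2)$ for $n$ uses of the channel has error at least*
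$$2^{-4-n(b/2+6)}.$$

**Proof:** Put $p:=2^{-(b+2)/2}$, $L:=(2b+3)(b+2)$ and $K:=2^L/p^2$.

**Channel:** Sender $A_1$ inputs $x\in[K]^2$. Sender $A_2$ inputs $(v,t)\in[2^L]\times[2^b]$. Receiver $B_1$ gets $|\psi(x,v)\rangle$, and $B_2$ gets $|v,t\rangle$.

**Rates:** Let $Q$ be trivial, the $U_j$ uniform and the $\theta_j$ maximally entangled. Let $\mathcal E_{j,u_j}$ simply attach $u_j$. The channel measures its inputs, so $Z_j$ becomes a classical copy of the second component of the input of $A_j$. Thus $x=(U_1,Z_1)$ and $(v,t)=(U_2,Z_2)$. Take
$$R_1'=0,\qquad R_1''=1,\qquad R_2'=L-b,\qquad R_2''=0.$$

At $B_1$, use the test that projects onto $|\psi(x,v)\rangle$. It accepts $\rho$ with certainty. If $S$ meets $\{1,2\}$, resampling $V_S$ leaves $x$ unchanged with probability at most $1/K$. By (2), the information term in (5) is at least $-\log(2p^2)=b+1$ when $3\notin S$, and at least $L+b+1$ when $3\in S$.

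At $B_2$, test whether $Y_2=(U_2,Z_2)$. The information term is at least $L$ when $1\in S$, and at least $b$ otherwise. So (5) holds.

**Error probability:** Fix a code for $n$ uses. We may assume that its error is at most $\frac14$. From now on $x$ and $v$ denote strings of length $n$. Let $\nu$ be the distribution of $v$. Since the entanglement is cis, $v$ is independent of the message and the shared state of $A_1B_1$. We first isolate a part of $B_1$'s state that has small weight but keeps a large overlap between different inputs.

Define
$$\Psi_x:=\sum_v\sqrt{\nu(v)}\Big(\bigotimes_{l=1}^n|\psi(x_l,v_l)\rangle\Big)\langle v|.$$
On input $x$, the output at $B_1$ is $\Psi_x\Psi_x^\dagger$. For $J\subseteq[n]$ put
$$H_J:=\sum_{v,v':\,v_J=v'_J}\sqrt{\nu(v)\nu(v')}\,|v\rangle\langle v'|.$$
This is a density matrix of rank at most $2^{L|J|}$, and $H_{[n]}$ is diagonal with entries $\nu(v)$. Multiplying out (1) gives
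$$\Psi_x^\dagger\Psi_{x'}=\sum_{J\supseteq S(x,x')}p^{|J|}(1-p)^{n-|J|}H_J.\tag{6}$$

Let $n_0:=n-\frac n{b+2}$. Let $P$ project onto the common kernel of all $H_J$ with $|J|\le n_0$. The rank $r$ of $I-P$ is at most $2^{n+Ln_0}$. Let $\mathcal V$ consist of the $r$ most likely strings $v$. Then $\operatorname{Tr}[PH_{[n]}]\ge1-\nu(\mathcal V)$.

By Fact 2, each input of $A_2$ contributes at most $1/M_2$ to the success probability of $B_2$. Therefore
$$\tfrac34\le1-\nu(\mathcal V)+\frac{2^{n+Ln_0}\,2^{nb}}{2^{n(L-b)}}=1-\nu(\mathcal V)+4^{-n}.$$
It follows that $\operatorname{Tr}[PH_{[n]}]\ge\frac12$.

By (6), $\operatorname{Tr}[P\Psi_x^\dagger\Psi_{x'}]$ depends only on $S=S(x,x')$. Call it $\kappa_S$. Every term in its expansion is non-negative, the term $J=[n]$ is always present, and the terms with $|J|\le n_0$ vanish. Hence
$$\kappa_S\ge\tfrac12p^n\ \text{ for all }S,\qquad\kappa_\emptyset\le2^np^{n_0}.\tag{7}$$

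We now convert (7) into a bound on $\delta_1$. Choose two messages of $A_1$, called $0$ and $1$, whose conditional error probabilities at $B_1$ satisfy $\eta_0+\eta_1\le2\delta_1$. Let $|\varphi_x\rangle$ be the matrix $\Psi_xP$ read as a bipartite vector. It purifies $\Psi_xP\Psi_x^\dagger$, and $\langle\varphi_x|\varphi_{x'}\rangle=\kappa_{S(x,x')}$. For $C\subseteq[n]$ and $m\in\{0,1\}$ define
$$|\Theta_m^C\rangle:=\sum_x\Pi_x^m|\Omega\rangle\otimes|\varphi_x\rangle\otimes|x_{[n]\setminus C}\rangle.$$

For fixed $m$ the projections $\Pi_x^m$ are mutually orthogonal and act on the sender's side. So this vector has squared norm $\kappa_\emptyset$, and its marginal at $B_1$ is $\sum_x\sigma_{x|m}\otimes\Psi_xP\Psi_x^\dagger$. That marginal is dominated by the actual state of $B_1$ on message $m$. Inserting $I=\Lambda_0+(I-\Lambda_0)$ and using Cauchy-Schwarz gives
$$|\langle\Theta_0^C|\Theta_1^C\rangle|\le\sqrt{\kappa_\emptyset}\,(\sqrt{\eta_1}+\sqrt{\eta_0})\le2\sqrt{\kappa_\emptyset\delta_1}.$$

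Put $z_S:=\sum_{S(x,x')=S}\langle\Omega|\Pi_x^0\Pi_{x'}^1|\Omega\rangle$. Then
$$\sum_Sz_S=1,\qquad\langle\Theta_0^C|\Theta_1^C\rangle=\sum_{S\subseteq C}z_S\kappa_S.$$
Inclusion-exclusion gives $|z_S|\kappa_S\le2^{|S|}\cdot2\sqrt{\kappa_\emptyset\delta_1}$. Dividing by $\kappa_S$, summing over $S$ and using (7), we get $1\le4\cdot3^np^{-n}\sqrt{\kappa_\emptyset\delta_1}$. Thus
$$\delta_1\ge\frac{p^{2n-n_0}}{16\cdot18^n}=\frac{2^{-n(b+3)/2}}{16\cdot18^n}\ge2^{-4-n(b/2+6)},$$
since $18\cdot2^{3/2}<2^6$. $\Box$

At Sen's back-off, Theorem 1 gives error at most $60\sqrt\epsilon$. Theorem 2, with $n=1$ and $b=\lceil2+\log\frac1\epsilon\rceil$, gives an instance of his hypotheses on which every code with cis entanglement has error at least $2^{-12}\sqrt\epsilon$.

**Remark:** Let $\rho_{x_1x_2}$ be the output at $B_1$ of a memoryless channel with independent random classical inputs. For $0\le\lambda\le1$, define
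$$E_{1|2}(\lambda):=-\log\mathbf E_{x_2}\operatorname{Tr}\Big[\big(\mathbf E_{x_1}\rho_{x_1x_2}^{1/(1+\lambda)}\big)^{1+\lambda}\Big],\qquad E_{12}(\lambda):=-\log\operatorname{Tr}\Big[\big(\mathbf E_{x_1,x_2}\rho_{x_1x_2}^{1/(1+\lambda)}\big)^{1+\lambda}\Big].$$
For classical outputs, Gallager's argument [6] shows that random codes with non-unique decoding give $B_1$ the exponent
$$\min\Big\{\max_\lambda\big(E_{1|2}(\lambda)-\lambda R_1\big),\ \max_\lambda\big(E_{12}(\lambda)-\lambda(R_1+R_2)\big)\Big\}.$$

Consider the channel of Theorem 2 with uniform inputs. Taking $\lambda=1$ and using (2) shows that this expression is at least $b$. The noiseless link to $B_2$ has random coding exponent $2b$. Yet no sequence of codes with cis entanglement has exponent above $b/2+6$. So for $b>12$ the formula is unachievable. The exponent $b/2$ is achievable by Theorem 1, because (5) holds for $n$ uses with $\epsilon=0$ and back-off $nb$.

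## 5 The Chong-Motani-Garg-El Gamal inner bound

We recall the setting of [1, Theorem 3]. Choose a distribution $p(q)p(u_1,x_1|q)p(u_2,x_2|q)$, and a channel input state for each $x_j$. This gives a state $\rho^{QU_1X_1U_2X_2Y_1Y_2}$. For $\{j,k\}=\{1,2\}$ put
$$\begin{aligned}a_j&:=I_H^\epsilon(X_j:Y_j|U_1U_2Q),&d_j&:=I_H^\epsilon(X_j:Y_j|U_kQ),\\e_j&:=I_H^\epsilon(X_jU_k:Y_j|U_jQ),&g_j&:=I_H^\epsilon(X_jU_k:Y_j|Q).\end{aligned}$$

Sen's proof works with split rates $R_j=R_j'+R_j''$ satisfying
$$R_j''\le a_j-b,\quad R_j\le d_j-b,\quad R_j''+R_k'\le e_j-b,\quad R_j+R_k'\le g_j-b.\tag{8}$$
His theorem is stated for the region given by the seven inequalities
$$\begin{aligned}R_j&\le d_j-b,&R_1+R_2&\le g_j+a_k-b,\\R_1+R_2&\le e_1+e_2-b,\qquad&2R_j+R_k&\le g_j+a_j+e_k-b,\end{aligned}\tag{9}$$
together with two more,
$$R_j\le a_j+e_k-b.\tag{10}$$
Again he takes $b=2+\log\frac1\epsilon$.

Eliminating the split rates from (8) produces one back-off per information term, whereas (9) and (10) have one per inequality. We therefore treat both forms. In the iid setting, (10) is removed using the chain rule, and Sen notes that it is unclear whether it can be removed in one shot. The proof below removes it without a chain rule.

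**Theorem 3 (Chong-Motani-Garg-El Gamal, upper bound).** *If (8) holds, there is an unassisted code with rates $(R_1,R_2)$ and error at most $48\sqrt\epsilon+12\cdot2^{-b/2}$. If (9) holds, there is one with error at most $48\sqrt\epsilon+12\cdot2^{-b/6}$.*

**Proof:** Assume (8) first. We use the superposition code of [4], as in [1].

**Codebook:** Sample $q$. For each $j$, sample $\lceil2^{R_j'}\rceil$ independent symbols $u_j(m_j')$ from $p(u_j|q)$. For each of them, sample $\lceil2^{R_j''}\rceil$ independent symbols $x_j(m_j',m_j'')$ from $p(x_j|u_j(m_j'),q)$.

**Encoding:** Sender $A_j$ inputs the state belonging to $x_j(m_j',m_j'')$.

**Decoding:** Receiver $B_j$ uses Lemma 1 with $i:=(m_j',m_j'',m_k')$ and $W:=\{1,2\}$. The state $\rho_i$ is its output averaged over $m_k''$. The element $T_{i,S}$ is an optimal test for the quantity listed below, evaluated at the codebook symbols belonging to $i$.

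| $S$ | Quantity | Symbols shared with an index of type $S$ | Number of such indices is at most |
|---|---|---|---|
| $\{2\}$ | $a_j$ | $q,u_j,u_k$ | $2^{R_j''}$ |
| $\{1\}$ or $\{1,2\}$ | $d_j$ | $q,u_k$ | $2^{R_j}$ |
| $\{2,3\}$ | $e_j$ | $q,u_j$ | $2^{R_j''+R_k'}$ |
| $\{1,3\}$ or $\{1,2,3\}$ | $g_j$ | $q$ | $2^{R_j+R_k'}$ |

**Error probability:** In each row, the remaining symbols of the two indices are independent given the shared ones. So on average the test sees $\rho$ when $i$ is sent, and the state $\sigma$ of Definition 1 when an index of type $S$ is sent. By (8), $\mathbf E\,\alpha_S\le\epsilon$ and $\mathbf E\,\beta_S\le2^{-b}$. Adding (4) for the two receivers proves the first claim.

A message part of rate zero takes only one value. Then $\beta_S=0$ for every $S$ containing its coordinate. So the first inequality of (8) is needed only if $R_j''>0$, the fourth only if $R_k'>0$, and the third only if both are positive.

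**Choice of split rates:** Now assume (9). Write $\bar a_j:=a_j-b/3$, and likewise for $d_j,e_j,g_j$. No inequality in (9) has more than three information terms, so (9) holds for the barred quantities with no back-off. Consider the intervals
$$I_1:=[R_1+R_2-\bar g_2,\ \bar a_1],\quad I_2:=[R_1+R_2-\bar g_1,\ \bar a_2],\quad I_0:=[R_1-\bar e_2,\ \bar e_1-R_2].$$
The three bounds on $R_1+R_2$ say that they are non-empty. The bounds on $2R_1+R_2$ and $R_1+2R_2$ say that the difference set $I_1-I_2$ meets $I_0$. Choose real numbers $s_j\in I_j$ with $s_1-s_2\in I_0$. Then
$$s_j\le\bar a_j,\qquad s_j+(R_k-s_k)\le\bar e_j,\qquad R_j+(R_k-s_k)\le\bar g_j.$$

Let $R_j''$ be the point of $[0,R_j]$ nearest to $s_j$, and let $R_j':=R_j-R_j''$. If $R_j''>0$, then $R_j''\le s_j$. If $R_k'>0$, then $R_k'\le R_k-s_k$. So every inequality of (8) that is needed holds with back-off $b/3$. The second claim follows. $\Box$

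The next example loses a square root in each of the three terms bounding $2R_1+R_2$.

**Theorem 4 (Chong-Motani-Garg-El Gamal, lower bound).** *For every real $b\ge0$ there are an interference channel with classical inputs and pure outputs, a choice of $\rho$, and rates satisfying both (9) and (10) with $\epsilon=0$, such that every code with these rates, even with cis entanglement, has error at least $2^{-7-b/6}$.*

**Proof:** Put $p:=2^{-b/6-3}$. Let $\ell\ge2(b+15)$ be an even integer, and let $N:=2^\ell$ and $K:=\lceil N^2/p^2\rceil$.

**Channel:** The inputs are $x_1=(u,s)\in\mathbb Z_N\times[K]$ and $x_2=(v,z,t)\in\mathbb Z_N^2\times[K]$. Receiver $B_j$ gets $|\psi(x_j,w_j)\rangle$, where
$$w_1:=u+v,\qquad w_2:=(v,z+u).$$

**Rates:** Take uniform inputs, trivial $Q$, $U_1:=u$ and $U_2:=v$. The output at $B_j$ is a pure state determined by $X_j$ and $U_k$. Use the projection onto it as the test for all four quantities.

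In each case the state $\sigma$ of Definition 1 resamples the last component of $x_j$, so $\Pr[x_j=x_j']\le1/K\le p^2/N^2$. The probability that $w_j=w_j'$ is $1$ for $a_1$, is $N^{-2}$ for $d_2$ and $g_2$, and is $N^{-1}$ for the other five. Put $h:=-\log(2p^2)=b/3+5$. Then (2) gives
$$a_1\ge h,\qquad d_1,e_1,g_1,a_2,e_2\ge\ell+h,\qquad d_2,g_2\ge2\ell+h.$$

Take $R_1:=\ell/2$ and $R_2:=\ell+15$, so that $M_1=\sqrt N$ and $M_2=32^3N$. Then
$$2R_1+R_2=2\ell+3h-b\le g_1+a_1+e_2-b.$$
In each of the other eight inequalities, the information terms exceed the rates by at least $\ell/2-15\ge b$.

**Error probability:** Fix a code. The symbols $u$ and $v$ are independent. Let $\pi$ and $\nu$ be their distributions, with largest probabilities $\pi^*$ and $\nu^*$.

Consider the *classical experiment* in which the same code is used, but $B_j$ is handed $|w_j\rangle$ in place of its output. Let $c_j$ be the success probability of $B_j$ in this experiment. For fixed $x_1$, the map $v\mapsto w_1$ is injective. For fixed $x_2$, so is the map $u\mapsto w_2$. Dropping the term $|\phi\rangle\langle\phi|$ in (3) therefore gives
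$$\delta_1\ge p(1-c_1-\nu^*),\qquad\delta_2\ge p(1-c_2-\pi^*).\tag{11}$$

Call $v$ *heavy* if $\nu(v)>1/(32\sqrt N)$, and call $u$ *heavy* if $\pi(u)>32/\sqrt N$. Call the other values *light*. There are at most $32\sqrt N$ heavy $v$ and at most $\sqrt N/32$ heavy $u$. Fact 2 gives four estimates in the classical experiment.

1. $B_1$ succeeds and $v$ is light with probability at most $\frac N{M_1}\cdot\frac1{32\sqrt N}=\frac1{32}$. Indeed, there are $N$ outputs $w_1$, and each pair $(x_1,w_1)$ determines $v$.

2. $B_1$ succeeds and $u$ is heavy with probability at most $\frac1{32}$. Indeed, given $v$, each value of $u$ determines $w_1$ and so contributes at most $1/M_1$.

3. $B_2$ succeeds, $v$ is heavy and $u$ is light with probability at most $\frac{32N^{3/2}}{M_2}\cdot\frac{32}{\sqrt N}=\frac1{32}$. Indeed, at most $32N^{3/2}$ outputs $w_2$ have heavy $v$, and each pair $(x_2,w_2)$ allows at most one $u$.

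4. $B_2$ succeeds and $v$ takes a given value with probability at most $N/M_2\le\frac1{32}$.

Let $h_u$ and $h_v$ be the probabilities that $u$ and $v$ are heavy. The first three estimates give
$$c_1\le h_v+\tfrac1{32},\qquad c_1\le1-h_u+\tfrac1{32},\qquad c_2\le1-h_v+h_u+\tfrac1{32}.$$
Adding these, and applying the fourth estimate to the most likely $v$, we get
$$2(1-c_1)+(1-c_2)\ge\tfrac{29}{32},\qquad1-c_2\ge\nu^*-\tfrac1{32}.\tag{12}$$
Together with (11), this yields
$$2\delta_1+3\delta_2\ge p\big(\tfrac{27}{32}-3\pi^*\big).\tag{13}$$

It remains to control $\pi^*$. Return to the actual channel, and let $u^*$ be the most likely $u$. The probability that $u=u^*$ and $B_1$ succeeds is
$$\frac1{M_1}\sum_{m,s,v}\nu(v)\Big\|\Lambda_m^{1/2}\Big(\sigma_{(u^*,s)|m}^{1/2}\otimes|\psi((u^*,s),u^*+v)\rangle\Big)\Big\|_2^2.$$
Apply the triangle inequality to the two summands of $\psi$. Use $\Lambda_m\le I$ for the first and Fact 2 for the second. This bounds the probability by $\big(\sqrt{(1-p)\pi^*}+\sqrt{p/M_1}\big)^2$. Subtracting from $\pi^*$ gives
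$$\delta_1\ge p\pi^*-3\sqrt{p/M_1}\ge p\big(\pi^*-\tfrac3{32}\big),\tag{14}$$
because $M_1\ge2^{b+15}\ge32^2/p$.

Adding three times (14) to (13) gives $5\delta_1+3\delta_2\ge\frac{18}{32}p$. Hence $\max_j\delta_j\ge p/16=2^{-7-b/6}$. $\Box$

Thus, under the hypotheses of [1, Theorem 3], the best error guarantee valid for all channels lies between $2^{-8}\epsilon^{1/6}$ and $60\,\epsilon^{1/6}$.

**Remark:** For the split form (8), the optimal guarantee at Sen's back-off is $\Theta(\sqrt\epsilon)$. Take the channel of Theorem 2 with uniform inputs, trivial $U_1$ and $U_2:=v$. The tests used there give
$$a_1,d_1\ge b+1,\qquad e_1,g_1\ge L+b+1,\qquad a_2,e_2\ge b,\qquad d_2,g_2\ge L+b.$$
So the rates of that theorem satisfy (8).

**Remark:** For classical channels, the optimal guarantee under (9) and (10) is $\Theta(\epsilon^{1/3})$. The upper bound follows from the proof of Theorem 3 and the remark in Section 3. For the lower bound, modify the channel of Theorem 4 so that $B_j$ gets $w_j$ with probability $p':=p^2$, and $x_j$ otherwise. The test accepting these two symbols obeys the same estimate (2), so the same rates are admissible. Now $\delta_j\ge p'(1-c_j)$, and (12) gives error $\Omega(p')=\Omega(2^{-b/3})$.

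## 6 Conclusions

We have found the optimal dependence of the error on $\epsilon$ in both of Sen's inner bounds for the interference channel. In the worst case, leaving a message undecoded costs a square root in the error probability of a quantum receiver. It can also nearly halve the error exponent predicted by the classical formula. Neither effect changes the first order rate regions.

Three questions remain. First, our bounds match when the back-off per information term is at most $\log\frac1\epsilon+O(1)$. For larger back-offs, we have not determined whether the term $\sqrt\epsilon$ in Theorems 1 and 3 can be replaced by $\epsilon$. Second, our lower bounds allow only cis entanglement, and the proofs do not cover entanglement between the two sender-receiver pairs. Third, our examples have large alphabets. It would be interesting to find the exact reliability function of a small channel with coherent crosstalk.

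## References

[1] P. Sen. Inner bounds via simultaneous decoding in quantum network information theory. *Sādhanā* 46, 2021. arXiv:1806.07276.

[2] P. Sen. Simultaneous decoding, unions, intersections and a one-shot quantum joint typicality lemma. arXiv:1806.07278.

[3] T. S. Han and K. Kobayashi. A new achievable rate region for the interference channel. *IEEE Trans. Inf. Theory* 27, 1981.

[4] H.-F. Chong, M. Motani, H. K. Garg and H. El Gamal. On the Han-Kobayashi region for the interference channel. *IEEE Trans. Inf. Theory* 54, 2008.

[5] B. Bandemer, A. El Gamal and Y.-H. Kim. Optimal achievable rates for interference networks with random codes. *IEEE Trans. Inf. Theory* 61, 2015.

[6] R. G. Gallager. A perspective on multiaccess channels. *IEEE Trans. Inf. Theory* 31, 1985.

[7] L. Wang and R. Renner. One-shot classical-quantum capacity and hypothesis testing. *Phys. Rev. Lett.* 108, 2012.

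[8] M. V. Burnashev and A. S. Holevo. On the reliability function for a quantum communication channel. *Probl. Inf. Transm.* 34, 1998.

[9] J. M. Renes. Tight lower bound on the error exponent of classical-quantum channels. *IEEE Trans. Inf. Theory* 71, 2025.

[10] K. Li and D. Yang. Reliability function of classical-quantum channels. *Phys. Rev. Lett.* 134, 2025.

[11] H.-C. Cheng and P.-C. Liu. Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246.

[12] K.-Y. Lee and L. Lami. Sharp pairwise reduction for quantum hypothesis testing. arXiv:2609.28440.

[13] M. M. Wilde. Quantum simultaneous decoding via pretty-good measurements of tilted states. arXiv:2610.15955.

[14] M. Mosonyi, Zs. Szilágyi and M. Weiner. On the error exponents of binary state discrimination with composite hypotheses. *IEEE Trans. Inf. Theory* 68, 2022.

[15] K. Watanabe, M. Hayashi, T. Matsuura and H.-C. Cheng. Universality sacrifices reliability in classical-quantum channel coding. arXiv:2610.01941.

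[16] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Commun. Math. Phys.* 16, 1970.

[17] A. Montanaro. Pretty simple bounds on quantum state discrimination. arXiv:1908.08312.

[18] H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *J. Math. Phys.* 43, 2002.

[19] A. Anshu, R. Jain and N. A. Warsi. Building blocks for communication over noisy quantum networks. *IEEE Trans. Inf. Theory* 65, 2019.
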